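# THE PRICE OF A NARROW HEAD IN PROTECTIVE LABEL ENHANCEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Protective Label Enhancement hides the true label among the top $k$ of $L$ labels. Its theory asks for a small unreliability degree $\Delta$ and a small ambiguity degree $\gamma$. An unrestricted model attains $\gamma\approx k/L$. We show that a model with label embeddings of fixed dimension $r\ge2$ loses a power of $k$. Assume balanced classes, no tie at rank $k$, $\Delta\le1/2$, and that no attacker can guess the label from the response with probability above $2/k$.

For piecewise-linear heads with a fixed number of pieces, at least ten, the least ambiguity is $\Theta(\min\{1,k^{r/(r-1)}/L\})$. The ordinary linear softmax head is weaker: if $\Delta+\gamma$ stays bounded away from 1, then $k=O((\gamma L)^{1-1/\lfloor r/2\rfloor})$. This order is attained at constant ambiguity for every $r\ge4$. For $r=5$ and even $k$, the least ambiguity is $\Theta(\min\{1,k^2/L\})$. For large fixed $r$, we construct linear heads with ambiguity $O(k^{1+O(r^{-0.63})}/L)$, which leaves a gap to the lower bound.

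## 1 INTRODUCTION

A client who wants to keep a label private can release a label distribution in its place. Protective Label Enhancement (PLE) (Anonymous) trains a network to produce such a distribution, and the server learns from its top-$k$ set. Two goals compete. 1) Privacy: the true label should be hard to pick out of the response. 2) Utility: the set should rarely miss the true label, and no wrong label should accompany it too often. These two failures are measured by $\Delta$ and $\gamma$, and the learnability theorem of PLE assumes $\Delta+\gamma<1$.

The authors of PLE report that the top labels of their network are strongly correlated. They respond by training it towards random decoys. Uniformly random decoys would be ideal, since they leave an attacker with accuracy $1/k$ at ambiguity $(k-1)/(L-1)$, the least possible. However, a network produces its ranking by scoring a fixed collection of label embeddings. How much of the correlation can any training method remove?

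We show that the embedding dimension sets a polynomial limit. In low dimension, the labels can be divided into groups of which a typical response splits only a few. If the ambiguity is small, the true label usually appears without the rest of its group. It therefore belongs to one of the few split groups, and this exposes it. Our contributions, all for balanced classes and responses without a tie at rank $k$, are as follows:

- We give an attack that needs only the embeddings and unlabeled responses. Against a head with dimension $r$ and $B$ affine pieces, it has accuracy $\Omega(1/(Br^2(\gamma L)^{1-1/r}))$ when $1-\Delta-\gamma$ is at least a positive constant. Explicit mechanisms show that the exponent is optimal for every $r\ge2$.
- For linear heads that hold attackers to accuracy $2/k$, we replace $r$ by $\lfloor r/2\rfloor$ in the exponent. In particular, a head of width at most three can meet the PLE condition with a fixed margin only for bounded $k$, however many labels there are.
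- We construct linear heads that match this bound at constant ambiguity for every $r\ge4$, and for all even $k\le L/2$ at $r=5$. A further construction brings the exponent of $k$ down to $1+O(r^{-0.63})$.

## 2 RELATED WORK

**Ambiguity degree.** The notion is due to Cour et al. (2011), and Liu & Dietterich (2014) used it to prove learnability from label sets. PLE and Yuan et al. (2023) apply it to the top-$k$ set of a soft label. These works treat $\gamma$ as given. Random label subsets also appear in local privacy (Ye & Barg, 2018), where any subset may be released.

**Softmax bottleneck.** Yang et al. (2018) observed that a narrow head restricts the distributions a network can output. A linear head needs width $\Theta(k)$ to realize every top-$k$ set, and $2k$ suffices (Wang et al., 2026). This does not answer our question, because a small family of sets can already have low ambiguity. Alon et al. (2016), building on Forster (2002), bound the dimension of a regular set system through its spectral gap. That gives width $\Omega(\sqrt k)$ for projective planes. But two disjoint planes have about twice the optimal ambiguity and no spectral gap. Our bounds apply even when the ambiguity exceeds the optimum by a power of $k$.

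**Incidence geometry.** The closest technical work is that of Chan & Har-Peled (2023) on point–halfspace incidences. Write $s=\lfloor r/2\rfloor$. Suppose $\Delta=0$, $k$ is large, and two labels share at most one set. Their bound then gives $\gamma=\Omega(\min\{1,k^s/L^{s-1}\})$. We obtain the $(s-1)$st root of this quantity, which is larger for $s\ge3$. We also allow arbitrary overlaps, weights and unreliable responses.

The geometric tools are classical. We follow the cell-decomposition method of Clarkson et al. (1990) and its shallow form (Matoušek, 1992). We use the triangulation of Clarkson (1988), backwards analysis (Seidel, 1993), and the sampling argument of Clarkson & Shor (1989). The threshold $L^{1-1/s}$ is also the one underlying shallow packing bounds (Dutta et al., 2016). Our mechanisms adapt the grid of Elekes (2002), the five-dimensional lifting used by Erickson (2000), and digit constructions for rectangles as in Pach & Tardos (2013). What we add is the attack, the resulting trade-offs, and the mechanisms that realize them, including the multilinear one in Theorem 4(d).

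## 3 METHOD

### 3.1 PRELIMINARY

Throughout, $r\ge2$, $s=\lfloor r/2\rfloor$ and $2\le k\le L/2$. The true label $Y$ is uniform on $\{1,\dots,L\}$.

A **mechanism of type $(r,B)$** consists of fixed embeddings $w_1,\dots,w_L\in\mathbb R^r$ and a random function $g:\mathbb R^r\to\mathbb R$, jointly distributed with $Y$. The function $g$ is formed from at most $B$ affine functions by taking maxima and minima. The response is
$$\boldsymbol d=\operatorname{softmax}(g(w_1),\dots,g(w_L)).$$
We require its $k$th and $(k+1)$st largest entries to differ, and we write $\Omega$ for its top-$k$ set.

The dependence of $g$ on the instance is arbitrary, so the layers before the head are unrestricted. Type $(r,1)$ is the **linear head of width $r$**, where a per-label bias counts as one coordinate. Every continuous piecewise-affine function is a max–min of its pieces (Ovchinnikov, 2002). Thus scoring the embeddings with a ReLU network of fixed size gives a bounded $B$.

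Define
$$\Delta=\Pr(Y\notin\Omega),\qquad \gamma=\max_{l\ne y}\Pr(l\in\Omega\mid Y=y),\qquad \alpha=\sup_{\mathcal A}\Pr(\mathcal A(\boldsymbol d)=Y),$$
where $\mathcal A$ ranges over randomized attackers. The **margin** is $\eta=1-\Delta-\gamma$.

PLE defines ambiguity with an additional supremum over instances. That can only increase $\gamma$, and the two definitions agree for our constructions. PLE measures privacy by the accuracy of the top label, which is at most $\alpha$. Our lower bounds concern $\alpha$, since a response that always ranks the true label second has top-1 accuracy zero and hides nothing.

Guessing uniformly in $\Omega$, and counting the wrong labels in $\Omega$, give
$$\alpha\ge\frac{1-\Delta}{k},\qquad \gamma\ge\frac{k-1}{L-1}\ge\frac{k}{2L}.\tag{1}$$

### 3.2 GENERATING THE RESPONSE

Each construction begins with a random scoring function whose top-$k$ set is $S$. Put $\pi_l=\Pr(l\in S)$ and $\pi_{ll'}=\Pr(l,l'\in S)$. A client with label $y$ draws the function conditionally on $y\in S$. Then
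$$\Delta=0,\qquad \gamma=\max_{l\ne l'}\frac{\pi_{ll'}}{\pi_l},\qquad \alpha\le\frac1{L\min_l\pi_l}.\tag{2}$$
For the last bound, the accuracy of $\mathcal A$ equals $\frac1L\sum_y\Pr(\mathcal A(\boldsymbol d)=y,\ y\in S)/\pi_y$ under the unconditioned law. The events in this sum are disjoint.

### 3.3 ATTACKING THE RESPONSE

**Halfspaces.** For each possible top-$k$ set, fix a scoring function that produces it. Choose a threshold $\tau$ between its $k$th and $(k+1)$st scores, avoiding the values of its affine pieces $f_i$ at the embeddings. The halfspaces $\{f_i>\tau\}$ determine membership in the set. After dropping constant pieces and repeating others, there are exactly $B$ of them.

Let $\nu$ be the law of a uniformly chosen one of the $B$ halfspaces of $\Omega$. We add continuous noise to its coefficients, small enough that no embedding changes side. Thus $\nu$ has a density. When $B=1$, a halfspace drawn from $\nu$ contains exactly $k$ embeddings.

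**Cells.** Fix a simplex $K$ with all embeddings in its interior. The boundaries of $N$ halfspaces cut $K$ into closed polytopes, which we call chambers. For a label $y$, let $P$ be its chamber and put $z_0=w_y$. Repeat the following steps for $i=0,1,\dots$

1. Let $F_i$ be the smallest face of $P$ containing $z_i$, and let $v_i$ be its lexicographically least point, which is a vertex.
2. If $z_i=v_i$, stop. Otherwise let $z_{i+1}$ be the last point of $F_i$ on the ray from $v_i$ through $z_i$.

The dimension drops at each step. We obtain a chain $P=F_0\supsetneq\dots\supsetneq F_j=\{v_j\}$ with $j\le r$. The set $\Sigma(y)=\operatorname{conv}\{v_0,\dots,v_j\}$ contains every $z_i$, and in particular $w_y$. A **cell** is the set of all labels with a given chain.

> **Algorithm 1** The isolation attack
>
> **Input:** the embeddings; sample size $N$; group size $G\ge2$; the target set $\Omega$.
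>
> 1. Draw $N$ halfspaces from $\nu$, independently of each other and of the target. Compute the cells.
> 2. In each cell, form as many disjoint groups of exactly $G$ labels as possible. Call the remaining labels *leftover*.
> 3. Let $\Lambda$ be the set of grouped labels that are the only member of their group in $\Omega$.
>
> **Output:** a uniform element of $\Lambda$, or any label if $\Lambda$ is empty.

## 4 THEORETICAL ANALYSIS

We first bound the privacy of any mechanism that satisfies the condition $\Delta+\gamma<1$.

**Theorem 1** *Every mechanism of type $(r,B)$ with $\eta>0$ satisfies*
$$\alpha\ \ge\ \frac{\eta^3}{750\,r^2B\,(\gamma L)^{1-1/r}}.$$

The proof is in A.3. Without a restriction on the head, $\alpha$ can be of order $1/(\gamma L)$. The next theorem shows that the extra factor $(\gamma L)^{1/r}/B$ has the right order.

**Theorem 2** *If $B$ divides $k$, there is a mechanism of type $(r,10B)$ with $\Delta=0$, $\alpha\le2/k$ and*
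$$\gamma\le\frac{4k+4r\,(k/B)^{r/(r-1)}}{L}.$$

The construction, given in A.4, selects labels from thin slabs through the middle of the embeddings. A linear head can only cut labels off from the outside. This costs it half of the dimension.

**Theorem 3** *There is an absolute constant $C$ such that every linear head of width $r$ with $\eta>0$ satisfies*
$$k\ \le\ C\,r^{11}\,\eta^{-12}\,(\alpha k)^4\,(\gamma L)^{1-1/s}.$$

Here $\alpha k$ compares the best attack with a blind guess among $k$ labels, so it is bounded when the label is well hidden. The proof is in A.5.

**Theorem 4** *In each case below there is a linear head with $\Delta=0$ and $\alpha\le2/k$.*

*(a) For integers $s,m\ge2$, $L=m^s$ and $k=L^{1-1/s}$: width $2s$ and $\gamma=1-1/s$.*

*(b) For $L=k^n$ with an integer $n\ge2$: width $4$ and $\gamma=1/n$.*

*(c) For even $k$: width $5$ and $\gamma\le38k^2/L$.*

*(d) For $L\ge4k$ and an integer $D\ge1$: width $3^D+3\cdot2^D+5$ and*
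$$\gamma\le87\,(2+2\ln k)^D\,\frac{k^{1+1/(2^D-1)}}{L}.$$

The proof is in A.6. Part (a) shows that the exponent in Theorem 3 cannot be lowered for any $r\ge4$. Part (d) improves on the usual linearization of a slab, which squares the dimension. It uses the fact that the products of $2^D$ multilinear monomials span only $3^D$ dimensions.

Both lower bounds rest on two lemmas. Put $\rho=r(r+1)$. A halfspace *splits* a set of labels if it contains some but not all of their embeddings.

**Lemma 1** *Form the cells from $N\ge r+1$ independent draws from $\nu$.*

*(i) For each label, a further independent draw splits its cell with probability at most $\rho/(N+1)$.*

*(ii) Almost surely there are at most $(11N)^r$ cells.*

*(iii) For each integer $J\ge2$, almost surely the labels lying in fewer than $J$ sampled halfspaces occupy at most $2e(2rJ)^r(2N)^s$ cells.*

Part (i) says that the attack succeeds unless many labels are leftover. Lemma 2 makes this quantitative.

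**Lemma 2** *Suppose $\eta>0$, and set*
$$G=2+\left\lfloor\frac{\eta}{2\gamma}\right\rfloor,\qquad M=\frac LG,\qquad N=\left\lfloor\frac{16\rho B\alpha M}{\eta^2}\right\rfloor.$$
*Then $M\le2\gamma L/\eta$ and $N\ge r+1$. The expected number of leftover labels in Algorithm 1 exceeds $\eta L/4$.*

The lemmas are proved in A.1 and A.2. Each cell has fewer than $G$ leftover labels, so Lemma 2 forces many cells. Parts (ii) and (iii) of Lemma 1 then force $N$, and hence $\alpha$, to be large.

## 5 PRIVACY–UTILITY COMPARISON

Table 1 compares heads at the same level of protection. For its lower bounds, either $\gamma>1/4$, or $\eta\ge1/4$ and we solve Theorem 1 or 3 for $\gamma$. The row for $r=2,3$ is Theorem 3 with $s=1$, solved for $\eta$. The last upper bound is Theorem 4(d) with $D=\lfloor\log_3(r/5)\rfloor$, using $\log_32>0.63$.

**Table 1:** Least ambiguity subject to $\Delta\le1/2$ and $\alpha\le2/k$. Multiplicative constants may depend on $r$ and $B$.

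| Head | Lower bound | Upper bound |
|---|---|---|
| Unrestricted | $(k-1)/(L-1)$ | equal |
| Fixed $B\ge10$, $r\ge2$ | $\Omega(\min\{1,k^{r/(r-1)}/L\})$ | same order |
| Linear, $r=2,3$ | $1-\Delta-O(k^{-1/12})$ | $1$ |
| Linear, $r=4$ | $\Omega(\min\{1,k^2/L\})$ | $\log k/\log L$ if $L$ is a power of $k$ |
| Linear, $r=5$ | $\Omega(\min\{1,k^2/L\})$ | same order if $k$ is even |
| Linear, $r\ge6$ | $\Omega(\min\{1,k^{s/(s-1)}/L\})$ | $O(k^{1+O(r^{-0.63})}/L)$ if $r\ge15$, $L\ge4k$ |

Theorem 1 also applies when the head grows with $k$. Suppose we want $\gamma=O(k/L)$ and $\gamma\le1/4$ at this level of protection. Then
$$Br^2=\Omega(k^{1/r}).$$
For fixed $r$, this requires on the order of $k^{1/r}$ pieces. By Theorem 2, that many suffice whenever $k$ has a divisor of this order. For fixed $B$, it requires $r=\Omega(\log k/\log\log k)$.

These results concern large label sets. They do not constrain the CIFAR experiments of PLE, where the width exceeds $2k$. Our constructions use the label and fresh randomness directly, and we do not claim that gradient training finds them.

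## 6 CONCLUSION

When the true label is well hidden, a narrow head forces correlation among the top-$k$ labels, whatever loss is used in training. We determined the order of this correlation in every fixed dimension for heads with a fixed number of pieces, at least ten. For linear heads, our bound is sharp at constant ambiguity for each width at least four, and for all even $k$ at width five. The small-ambiguity behavior of linear heads remains open at width four and at widths six and above.

## REFERENCES

N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.

Anonymous. Protective label enhancement for label privacy. Manuscript under double-blind review.

T. M. Chan and S. Har-Peled. On the number of incidences when avoiding an induced biclique in geometric settings. *SODA*, 2023.

K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM Journal on Computing*, 1988.

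K. L. Clarkson, H. Edelsbrunner, L. J. Guibas, M. Sharir, and E. Welzl. Combinatorial complexity bounds for arrangements of curves and spheres. *Discrete & Computational Geometry*, 1990.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.

T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 2011.

K. Dutta, E. Ezra, and A. Ghosh. Two proofs for shallow packings. *Discrete & Computational Geometry*, 2016.

G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*, 2002.

J. Erickson. Space-time tradeoffs for emptiness queries. *SIAM Journal on Computing*, 2000.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.

L. Liu and T. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.

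J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 1992.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.

S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 2002.

J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the AMS*, 2013.

R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.

Z. Wang, H. Yin, L. Liu, H. Tong, Y. Song, G. Wong, and S. See. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.

Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.

M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 2018.

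H. Yuan et al. Learning from biased soft labels. arXiv:2302.08155, 2023.

## A APPENDIX

### A.1 PROOF OF LEMMA 1

Since $\nu$ has a density, the sampled hyperplanes and the $r+1$ facet hyperplanes of $K$ are almost surely in general position. Each vertex of a chamber then lies on exactly $r$ of them.

**(i)** Run the construction for $y$ with all $N+1$ halfspaces. Call a sampled hyperplane *special* if it contains one of $v_0,\dots,v_j$. At most $\rho$ hyperplanes are special.

We claim that deleting a non-special hyperplane $H$ leaves $\Sigma(y)$ unchanged. Let $P'$ be the new chamber, so that $P=P'\cap H^+$ for a closed side $H^+$ of $H$. All the $v_i$ lie in the interior of $H^+$, and hence so do all the $z_i$.

Suppose the construction in $P'$ has reached the same point $z_i$. The same constraints are tight there, so its face $F_i'$ satisfies $F_i=F_i'\cap H^+$. The two faces agree near $v_i$. Thus $v_i$ is a local lexicographic minimum of $F_i'$, and by convexity it is the global one. If $z_i=v_i$, both constructions stop. Otherwise the faces also agree near $z_{i+1}$, so the ray leaves both at that point. The claim follows by induction.

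Now suppose the last halfspace splits the cell of $y$ formed by the first $N$. All embeddings of that cell lie in the old set $\Sigma(y)$, which therefore has points strictly on both sides of the last hyperplane. The new set $\Sigma(y)$ lies in a single chamber, so it differs from the old one. Hence the last hyperplane is special. By exchangeability, this has probability at most $\rho/(N+1)$.

**(ii)** Fix the final vertex $v$ of a chain. At most $2^r$ chambers contain $v$. Every face in the chain is the intersection of the chamber with some of the $r$ hyperplanes through $v$. The chain is determined by recording, for each of these hyperplanes, the first index $i\in\{1,\dots,r\}$ at which it contains $F_i$. So at most $(2r)^r$ chains end at $v$.

There are at most $2N$ hyperplanes in total. The number of cells is therefore at most
$$(2r)^r\binom{2N}{r}\le(4eN)^r\le(11N)^r.$$

**(iii)** Call a chamber vertex *shallow* if it lies in fewer than $J$ of the sampled open halfspaces. If a label lies in fewer than $J$ of them, every vertex of its chamber is shallow.

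Keep each halfspace independently with probability $1/J$, and let $Q$ be $K$ with the kept halfspaces removed. A shallow vertex is a vertex of $Q$ if its defining sampled halfspaces are kept and those containing it are not. This has probability at least
$$J^{-r}(1-1/J)^{J-1}\ge J^{-r}/e.$$

By the Upper Bound Theorem (McMullen, 1970), an $r$-polytope with at most $n$ facets has at most $2\binom n{\lfloor r/2\rfloor}$ vertices. By general position, $Q$ is empty or an $r$-polytope, so it has at most $2(2N)^s$ vertices. Hence there are at most $2eJ^r(2N)^s$ shallow vertices. Multiplying by $(2r)^r$ completes the proof. ∎

### A.2 PROOF OF LEMMA 2

We have $G\ge\eta/(2\gamma)$ and $G\gamma\le2\gamma+\eta/2\le2$. Hence $\gamma L/2\le M\le2\gamma L/\eta$. By (1), $k\le4M$ and $\alpha M\ge\eta/4$. It follows that $N\ge4\rho\ge r+1$.

Suppose the expected number of leftover labels is at most $\eta L/4$. The true label belongs to $\Lambda$ unless it is missing from $\Omega$, is leftover, or has another member of its group in $\Omega$. The groups are independent of $(Y,\Omega)$, so
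$$\Pr(Y\in\Lambda)\ge1-\Delta-\frac\eta4-(G-1)\gamma\ge\frac\eta4.$$

A group that contributes to $\Lambda$ has labels both inside and outside $\Omega$. One of the $B$ halfspaces of $\Omega$ therefore splits it, and so splits the cell of each of its $G$ members. Lemma 1(i) gives
$$\mathbb E|\Lambda|\le B\cdot\frac LG\cdot\frac\rho{N+1}.$$

By Cauchy–Schwarz, the accuracy of Algorithm 1 is at least
$$\mathbb E\left[\frac{\mathbb I(Y\in\Lambda)}{\max\{1,|\Lambda|\}}\right]\ge\frac{\Pr(Y\in\Lambda)^2}{\mathbb E|\Lambda|}\ge\frac{\eta^2(N+1)}{16\rho BM}>\alpha.$$
This contradicts the definition of $\alpha$. ∎

### A.3 PROOF OF THEOREM 1

Take $G,M,N$ from Lemma 2. Each cell has fewer than $G$ leftover labels, so Lemma 1(ii) gives $G(11N)^r>\eta L/4$. Therefore
$$\frac{176\rho B\alpha M}{\eta^2}\ge11N>\left(\frac{\eta M}4\right)^{1/r}.$$
Using $M\le2\gamma L/\eta$, we obtain
$$\alpha>\frac{\eta^3}{176\cdot2^{1+1/r}\rho B(\gamma L)^{1-1/r}}.$$
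Since $r\ge2$, we have $176\cdot2^{1+1/r}\rho\le750r^2$. ∎

### A.4 PROOF OF THEOREM 2

We use the following layout here and in A.6. Divide the labels into $n$ *columns*, indexed by $c=0,\dots,n-1$. Column $c$ has $m_c\in\{m,m+1\}$ labels, where $m=\lfloor L/n\rfloor\ge L/(2n)$, and the longer columns come first. The labels of column $c$ are the $m_c$ equal arcs of a circle. We discard the null event that a random point hits an endpoint of an arc.

**Construction.** Take $n=k/B$, so that $m\ge2B$, and let $q=\lceil n^{1/(r-1)}\rceil$. Let $v_c\in\{0,\dots,q-1\}^{r-1}$ be the base-$q$ digits of $c$. Embed the arc $[j/m_c,(j+1)/m_c)$ of $\mathbb R/\mathbb Z$ at
$$\left(v_c,\ \frac{j+1/2}{m_c}\right)\in\mathbb R^r.$$

Draw $a\in[0,1/(rq)]^{r-1}$ and $t,\xi_1,\dots,\xi_B\in[0,1)$ independently and uniformly. Put
$$t_i=t+\frac{2i+\xi_i}{2B}\bmod1.$$
In column $c$, select the arcs containing the points $t_i+\langle a,v_c\rangle \bmod 1$. These points are at least $1/(2B)\ge1/m$ apart. So each column contributes exactly $B$ labels, and the selected set $S$ has size $k$.

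**The head.** We have $t_i+\langle a,v_c\rangle\in[0,2)$. A label embedded at $(v_c,\varphi)$ is therefore selected exactly when
$$|\varphi-\langle a,v_c\rangle-t_i+z|<\frac1{2m_c}$$
for some $i\le B$ and $z\in\{0,1\}$. For each $i$, each $z$ and each of the two column sizes, this is a pair of affine inequalities. The column size is itself determined by an affine inequality, since $c$ is linear in $v_c$. Hence a max–min of at most $8B+2\le10B$ affine functions is positive exactly on $S$.

**The parameters.** A label in column $c$ has $\pi_l=B/m_c\ge k/(2L)$, so $\alpha\le2/k$ by (2).

Let $l\ne l'$ be labels in columns $c,c'$, and condition on $t_i$ selecting $l$. There are two ways to select $l'$.

- *By the same offset.* This requires $c\ne c'$. The point $t_i+\langle a,v_c\rangle\bmod1$ is uniform and independent of $a$. Some coordinate of $v_{c'}-v_c$ is a nonzero integer of absolute value below $q$. So $\langle a,v_{c'}-v_c\rangle\bmod1$ has density at most $rq$, and the probability is at most $rq/m$.
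- *By another offset.* Given $a,t,\xi_i$, the other offsets are uniform on disjoint arcs of length $1/(2B)$. The total probability is at most $2B/m$.

Thus $\gamma\le(rq+2B)/m$. The bounds $q\le2n^{1/(r-1)}$ and $m\ge L/(2n)$ give the theorem. ∎

### A.5 PROOF OF THEOREM 3

Take $G,M,N$ from Lemma 2 with $B=1$, and put $J=\lceil64\rho\alpha k/\eta^3\rceil$. Since $\alpha k\ge\eta$, we have $2\le J\le128\rho\alpha k/\eta^3$.

Each sampled halfspace contains $k$ labels. The number of labels lying in at least $J$ of them is therefore at most
$$\frac{Nk}J\le\frac{\eta M}4\le\frac{\eta L}8.$$
By Lemma 2, the other labels contribute more than $\eta L/8$ leftovers in expectation. Lemma 1(iii) now gives
$$2e(2rJ)^r(2N)^s>\frac{\eta M}8.$$
Take $s$th roots and use $r/s\le3$:
$$\left(\frac{\eta M}8\right)^{1/s}<4e(2rJ)^3N\le4e(2rJ)^3\,\frac{16\rho(\alpha k)M}{\eta^2k}.$$
Solving for $k$ and using $M\le2\gamma L/\eta$, we get
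$$k\le C'(rJ)^3\rho\,(\alpha k)\,\eta^{-3}(\gamma L)^{1-1/s}$$
for an absolute constant $C'$. Substituting the bound on $J$ and $\rho\le2r^2$ proves the theorem. ∎

### A.6 PROOF OF THEOREM 4

In each part we describe a random score and apply (2). A term common to all labels does not affect the softmax and costs no width.

**(a)** Identify the labels with $\{1,\dots,m\}^s$, and put $w_l=(l_1,l_1^2,\dots,l_s,l_s^2)$. Choose $i\le s$ and $a\le m$ uniformly, and use the score $2al_i-l_i^2$. Its top-$k$ set is $\{l:l_i=a\}$, so $\pi_l=k/L$. Distinct labels agree in at most $s-1$ coordinates, and some pairs attain this. Hence $\gamma=1-1/s$.

**(b)** Identify the labels with $\{0,\dots,k-1\}^n$. With $Q=10k$, put
$$x_l=\sum_il_iQ^{-i},\qquad y_l=\sum_il_iQ^i,\qquad w_l=(x_l,x_l^2,y_l,y_l^2).$$
Choose a label $o$ and a coordinate $j$ uniformly, and use the score
$$-Q^{2j}(x_l-x_o)^2-Q^{-2j}(y_l-y_o)^2.$$

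The $k$ labels that agree with $o$ outside coordinate $j$ score more than $-2k^2$. If $l$ differs from $o$ before coordinate $j$, its first differing digit gives
$$Q^j|x_l-x_o|\ge Q\left(1-\frac{k-1}{Q-1}\right)\ge9k.$$
If it differs after coordinate $j$, its last differing digit gives $Q^{-j}|y_l-y_o|\ge9k$ in the same way. So the top-$k$ set is a uniformly random axis-parallel line, and $\pi_l=k/L$. Each label lies on $n$ such lines, and two labels share at most one. Hence $\gamma=1/n$.

**(c)** Use the layout of A.4 with $n=k/2$ columns, so that $m\ge4$. Realize column $c$ as the circle of radius $1/\lambda_c$ about the origin of $\mathbb R^2$, where $\lambda_c=2+c/n$. Draw $\varphi\in[0,2\pi)$ and $a\in[0,1/6]$ independently and uniformly. The line
$$x_1\cos\varphi+x_2\sin\varphi=a$$
meets circle $c$ at the angles $\varphi\pm\psi_c$, where $\psi_c=\arccos(a\lambda_c)\in(\pi/3,\pi/2]$. Each arc has angle at most $\pi/2$, so these two points lie in different arcs. Select the $k$ arcs that the line meets. Then $\pi_l=2/m_c\ge k/(2L)$.

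*The head.* For an arc with endpoints $x,x'$, put $X=(x,1)$, $X'=(x',1)$ and
$$W=\frac{XX'^{\top}+X'X^{\top}}{2\langle X,X'\rangle}.$$
The denominator is positive because $|x|,|x'|\le1/2$. With $u=(\cos\varphi,\sin\varphi,-a)$, the score $-u^\top Wu$ is positive exactly when the line separates $x$ from $x'$, that is, on the selected arcs. The matrix $W-I/3$ is symmetric and traceless, so it lies in a five-dimensional space. The score is linear in this matrix, up to the common term $-|u|^2/3$.

*The ambiguity.* We have
$$-\frac{d\psi_c}{da}=\frac{\lambda_c}{\sqrt{1-a^2\lambda_c^2}}.$$
The right side is at least 2, and its derivative in $\lambda_c$ is at least 1. So the difference between any two of the $k$ crossing angles is monotone in $a$, with derivative at least $1/n$ in absolute value. It ranges over an interval shorter than $2\pi$, and therefore has density at most $6n$ modulo $2\pi$.

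Each crossing angle is uniform and independent of $a$. Summing over the at most four pairs of crossings gives
$$\pi_{ll'}\le4\cdot\frac1{m_c}\cdot6n\cdot\frac{2\pi}m.$$
Hence $\gamma\le24\pi n/m\le12\pi k^2/L\le38k^2/L$.

**(d)** We first record an anti-concentration bound. Let $f$ be a nonconstant multilinear polynomial with integer coefficients, and let $x$ be uniform on $[-1,1]^D$. For every real $z$ and $0<\beta<1$,
$$\mathbb E|f(x)-z|^{-\beta}\le(1-\beta)^{-D}.\tag{3}$$
Indeed, for $A\ne0$ and any $A'$,
$$\frac12\int_{-1}^1|At+A'|^{-\beta}\,dt\le\frac{|A|^{-\beta}}{1-\beta},$$
because the integral is largest at $A'=0$. Integrating over $x_i$ thus replaces a multilinear polynomial by its derivative in $x_i$, at the cost of a factor $(1-\beta)^{-1}$. Do this for the variables of a monomial of $f$ of maximum degree. What remains is a nonzero integer, which proves (3).

*Construction.* Use the layout of A.4 with $k$ columns on $\mathbb R/\mathbb Z$, so that $m\ge4$. Let $q=\lceil k^{1/(2^D-1)}\rceil$. Give the columns distinct multilinear polynomials $f_c$ with zero constant term and coefficients in $\{0,\dots,q-1\}$. Draw $x\in[-1,1]^D$ and $a,t\in[0,1)$ independently and uniformly. Put
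$$\delta_c=\frac{f_c(x)+ac/k}{8\cdot2^Dq},\qquad\text{so that }|\delta_c|<\frac18.$$
In column $c$, select the arc containing $t+\delta_c\bmod1$. Then $\pi_l=1/m_c\ge k/(2L)$.

*The ambiguity.* For $c\ne c'$, put $\tau=|c-c'|/k\ge1/k$. The term $a(c-c')/k$ is uniform on an interval of length $\tau$. By (3) and Markov's inequality, the density of $f_c(x)-f_{c'}(x)+a(c-c')/k$ at any $z$ is at most
$$\frac{\Pr(|f_c(x)-f_{c'}(x)-z|\le\tau)}{\tau}\le\tau^{\beta-1}(1-\beta)^{-D}.$$
With $1-\beta=1/(1+\ln k)$, this is at most $e(1+\ln k)^D$.

The difference $\delta_c-\delta_{c'}$ lies in $(-1/4,1/4)$, so reducing it modulo 1 does not increase its density. Also, $t+\delta_c\bmod1$ is uniform and independent of $(x,a)$. Therefore
$$\gamma\le\frac{8e\,2^Dq\,(1+\ln k)^D}{m}\le87\,(2+2\ln k)^D\,\frac{k^{1+1/(2^D-1)}}L.$$

*The head.* Let $z_0=1/4$ and $z_1=3/4$. For $h\in\{0,1\}$, choose a real number $t_h\equiv t\pmod1$ with $|t_h-z_h|\le1/2$. Assign each arc $[p,p')\subset[0,1)$ an index $h$ for which its midpoint is within $1/4$ of $z_h$.

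The whole arc is then within $3/8$ of $z_h$, while $|t_h+\delta_c-z_h|<5/8$. So $t_h+\delta_c$ is at distance less than 1 from every point of the arc. The arc is thus selected exactly when it contains the real number $t_h+\delta_c$. Equivalently, the score
$$-(t_h+\delta_c-p)(t_h+\delta_c-p')$$
is positive.

This score is a linear combination, with coefficients depending only on the label, of the following features:

- the $3^D$ monomials in $x$ of degree at most two in each variable;
- the $3\cdot2^D$ products of $a$, $t_0$ or $t_1$ with a multilinear monomial in $x$;
- the five terms $a^2,\ at_0,\ at_1,\ t_0^2,\ t_1^2$.

Taking these coefficients as the embedding gives a linear head of width $3^D+3\cdot2^D+5$. ∎
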